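# Minimax Regret under Gradual Variation: Exploiting Smoothness by Acceleration

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $L$-smooth convex losses with gradual variation at most $V$, the best known regret of a first-order learner is $O(\sqrt V+L)$. We show that the minimax regret is $\Theta(\sqrt V+L^{3/5}V^{1/5})$ for every sufficiently long horizon $T$. It is attained with one gradient per round, evaluated at the point played. More generally, we determine the dimension-free minimax regret, up to universal constants, for every horizon, every Hölder exponent $\nu\in[0,1]$ and every number of queries per round. For fixed $L$ and $V$ it grows as $T^{3(1-\nu)/(6+4\nu)}$, whereas the previous upper bound was $T^{(1-\nu)/2}$. For composite losses with an explicit max structure it grows as $T^{3/8}$. The upper bounds come from one deterministic algorithm, and the lower bounds hold for all randomized learners.

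---

Chapters 5 and 6 of Mahdavi's thesis [1] study online convex optimization when consecutive losses are close to each other. Three of their conclusions concern us here.

- Smooth losses admit regret $\max\{L,\sqrt V\}$.
- Without smoothness, a first-order learner cannot bound its regret by the variation.
- For a non-smooth component with an explicit max structure, a similar bound holds up to an extra term that depends on the learner's own trajectory.

We determine how far each conclusion can be improved. The answer is governed by a single quantity $\tau$, which can be read as the number of rounds the learner needs to discover a new descent direction. A gradient that grows linearly for $\tau$ rounds, using variation $V$, reaches size $\sqrt{\tau V}$ and accumulates a total of order $\sqrt V\,\tau^{3/2}$. We prove that this is the minimax regret.

Section 1 describes the problem and Section 2 states the results. Section 3 presents the algorithm, which is analyzed in Section 4. Section 5 constructs the hard instances, and Section 6 contains the deferred proofs. Sections 7 and 8 give a summary and discuss earlier work.

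## 1 Setup and Motivation

As in [1], the domain $\mathcal W\subseteq\mathbb R^d$ is closed and convex, contains $0$, and lies in the Euclidean unit ball. In round $t$ the learner plays $w_t\in\mathcal W$ and incurs $f_t(w_t)$, where $f_t$ is convex and differentiable. Its regret is
$$\mathrm{Regret}_T=\sum_{t=1}^T f_t(w_t)-\min_{u\in\mathcal W}\sum_{t=1}^T f_t(u).$$
The losses have *gradual variation at most $V$* if
$$\|\nabla f_1(0)\|^2+\sum_{t=2}^T\max_{w\in\mathcal W}\|\nabla f_t(w)-\nabla f_{t-1}(w)\|^2\le V.\tag{1}$$
The left side is the quantity that bounds the extended gradual variation in [1, Section 5.3]. The losses are *$(L,\nu)$-Hölder smooth* if
$$\|\nabla f_t(w)-\nabla f_t(w')\|\le L\|w-w'\|^\nu\qquad\text{for all }t\text{ and all }w,w'\in\mathcal W.\tag{2}$$
The case $\nu=1$ is ordinary smoothness.

A *$q$-query learner* observes $f_t(w_t)$ and $\nabla f_t(w_t)$ after playing $w_t$. It may then request the value and gradient of any of $f_1,\dots,f_t$ at $q-1$ further points of $\mathcal W$, chosen adaptively. It may be randomized, and it knows the parameters of the problem. The *minimax regret* is the smallest worst-case expected regret of such a learner, maximized over $d$ and $\mathcal W$.

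For $\nu=1$, the improved FTRL and online mirror prox algorithms of [1] have regret $O(\sqrt V+L)$. Zhao, Yan, Levy and Zhao [4] extended this to $O(\sqrt V+LT^{(1-\nu)/2})$ for all $\nu$.

Linear losses show that the term $\sqrt V$ is necessary. The evidence for the second term is weaker. The losses $\frac L2(w\pm1)^2$ force regret of order $L$, but they already have $V=L^2$. The argument of [1, Section 5.2] takes all losses equal and invokes an offline lower bound. Since the optimal offline error is of order $T^{-(1+3\nu)/2}$ [9, 10], that argument gives a growing lower bound only for $\nu<1/3$. This leaves the following question.

> *When the variation is small, how much regret must a first-order learner pay for limited smoothness?*

## 2 Main Results on Minimax Regret

### 2.1 Smooth and Hölder Smooth Losses

**Theorem 1.** *Let $L\ge0$, $V>0$, $\nu\in[0,1]$, and let $T,q\ge1$ be integers. Define*
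$$\Lambda=\frac{L\,T^{(1-\nu)/2}}{q^{(1+3\nu)/2}},\qquad \tau=\min\Big\{T,\ \max\big\{1,\ (\Lambda^2/V)^{1/(3+2\nu)}\big\}\Big\}.$$
*The minimax regret of $q$-query learners under (1) and (2) lies between $\frac1{256}\sqrt V\,\tau^{3/2}$ and $102\sqrt V\,\tau^{3/2}$. The lower bound holds on the unit ball in dimension polynomial in $qT$, against an oblivious adversary.*

When $\tau=T$, the rate is attained by always playing $0$. Otherwise the minimax regret is
$$\Theta\Big(\sqrt V+\Lambda^{\frac3{3+2\nu}}\,V^{\frac{\nu}{3+2\nu}}\Big).$$
The second term is a weighted geometric mean of $\Lambda$ and $\sqrt V$, and for $q=1$ the previous bound was their sum. We note three consequences.

- **Smooth losses.** With one query per round, the minimax regret is $\Theta(\sqrt V+L^{3/5}V^{1/5})$ once $T\ge(L^2/V)^{1/5}$. For $V\le L^2$ this improves on $\sqrt V+L$ by the factor $(L^2/V)^{1/5}$.
- **Lipschitz gradients are necessary.** For fixed $L>0$, $V$ and $q$, the minimax regret is $\Theta(T^{3(1-\nu)/(6+4\nu)})$. It is therefore unbounded in $T$ for every $\nu<1$. At $\nu=1/2$ it is $T^{3/16}$, compared with $T^{1/4}$ in [4].
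- **Extra queries.** For smooth losses, making $q$ queries per round has the same effect as dividing $L$ by $q^2$.

### 2.2 Composite Losses

Following [1, Section 6.2], now let
$$f_t(w)=\hat f_t(w)+g(w),\qquad g(w)=\max_{z\in\mathcal Q}\ \langle Aw,z\rangle-\phi(z).\tag{3}$$
The functions $\hat f_t$ are convex, $L$-smooth and satisfy (1). The set $\mathcal Q$ is a closed convex subset of a Euclidean unit ball, $\phi$ is convex and continuous, and $\|A\|\le\sigma$. We normalize by assuming $0\in\mathcal Q$ and $\phi\ge\phi(0)=0$, so that $0$ minimizes $g$. The basic example is $g(w)=\|Aw\|$.

The learner knows $\mathcal Q$ and $\phi$. In each round it makes $q$ queries to the smooth parts as before, together with $q$ products with $A$ and $q$ products with $A^\top$. The minimax regret is now also maximized over $\mathcal Q$ and $\phi$.

**Theorem 2.** *The bounds of Theorem 1 hold for the losses (3), with*
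$$\tau=\min\Big\{T,\ \max\Big\{1,\ \Big(\frac{L^2}{q^4V}\Big)^{1/5},\ \Big(\frac{\sigma^2T}{q^2V}\Big)^{1/4}\Big\}\Big\}.$$

For $q=1$ and $\tau<T$, the minimax regret is thus
$$\Theta\big(\sqrt V+L^{3/5}V^{1/5}+\sigma^{3/4}V^{1/8}T^{3/8}\big).$$

**Remark.** The primal-dual method of [1, Section 6.2] has regret $O(\sqrt V+L+\sigma)+\sum_t|g(w_t)-g(\bar w)|$, where $\bar w$ is the average of the plays. Theorem 2 shows that the last sum cannot be removed, even by changing the algorithm. The situation is different when the proximal mapping of $g$ is available, as in [1, Section 6.1].

## 3 The Accelerated Proximal Tracking Algorithm

### 3.1 The Algorithm Description

Online mirror prox limits its step size to order $1/L$, and this produces the term $L$ in its regret. An exact proximal step has no such limit, but it cannot be computed from one gradient.

We therefore run an accelerated method, without restarts, on the changing proximal objective $f_t(w)+\frac\lambda2\|w-c\|^2$. The center $c$ follows the iterates at one tenth of the rate at which the accelerated method contracts. Moving the center creates tracking error, but it also contributes a negative term to the regret. At this speed the negative term is the larger of the two.

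> **Algorithm 1: Accelerated Proximal Tracking (APT)**
>
> **Input:** $q\ge1$, $\lambda>0$, $\Gamma\in(0,\frac12]$.
>
> **Initialize:** $x=v=c=0$, $\ \gamma=1-(1-\Gamma)^{1/q}$, $\ \kappa=\Gamma/10$.
>
> **For** $t=1,\dots,T$:
> 1. Play $w_t=(1-\gamma)x+\gamma v$.
> 2. Repeat $q$ times:
>    - $y\leftarrow(1-\gamma)x+\gamma v$
>    - $v\leftarrow\Pi_{\mathcal W}\big((1-\gamma)v+\gamma c-\frac\gamma\lambda\nabla f_t(y)\big)$
>    - $x\leftarrow(1-\gamma)x+\gamma v$
> 3. Set $c\leftarrow c+\kappa(v-c)$.

All iterates stay in $\mathcal W$, and the first query of round $t$ is at $w_t$. For $q=1$, a round costs one gradient and one projection.

### 3.2 The Regret Bound

To treat all cases together, call $f$ *$(M,\xi)$-approximately smooth* if
$$f(x)\le f(y)+\langle\nabla f(y),x-y\rangle+\tfrac M2\|x-y\|^2+\xi\qquad\text{for all }x,y\in\mathcal W.\tag{4}$$

**Theorem 3.** *Suppose the losses are convex and satisfy (1) and (4). If $\lambda\ge2M\gamma^2$, then APT satisfies*
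$$\mathrm{Regret}_T\le\frac{41V}{\lambda\Gamma^2}+\frac{11\lambda}{2\Gamma}+\frac{17T\xi}{\gamma}.$$

## 4 Analysis of Regret

We first derive the upper bounds from Theorem 3. We then prove Theorem 3 from three lemmas, whose proofs are in Section 6.

**Proof of the upper bounds in Theorems 1 and 2.** If $\tau=T$, always play $0$. By (1) and Cauchy–Schwarz, $\|\nabla f_t(0)\|\le\sqrt{TV}$, so convexity bounds the regret by $\sqrt V\,T^{3/2}$. The same argument applies to (3), because $0$ minimizes $g$.

Suppose $\tau<T$, and run APT with
$$\Gamma=\frac1{2\tau},\qquad\lambda=4\sqrt{\tau V}.$$
We have $\Gamma/q\le\gamma\le-\ln(1-\Gamma)/q\le2\Gamma/q$. Theorem 3 therefore gives
$$M\le2q^2\tau^{5/2}\sqrt V\quad\Longrightarrow\quad\mathrm{Regret}_T\le85\sqrt V\tau^{3/2}+34\,q\tau T\xi.\tag{5}$$

*Hölder smooth losses.* By (2), the linearization error at distance $\rho$ is at most $L\rho^{1+\nu}/(1+\nu)$. For any $s>0$, the weighted AM–GM inequality bounds this by $\frac12Ls^{\nu-1}(\rho^2+s^2)$. Thus (4) holds with $M=Ls^{\nu-1}$ and $\xi=Ms^2/2$.

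Choose $s=(q^3\tau^2T)^{-1/2}$. Since $\Lambda\le\sqrt V\tau^{3/2+\nu}$, we get
$$M=\Lambda q^2\tau^{1-\nu}\le q^2\tau^{5/2}\sqrt V,\qquad\xi\le\frac{\sqrt{\tau V}}{2qT}.$$
By (5), the regret is at most $102\sqrt V\tau^{3/2}$.

*Composite losses.* Let $\mu=\sqrt V\tau^{3/2}/T$ and
$$g_\mu(w)=\max_{z\in\mathcal Q}\ \langle Aw,z\rangle-\phi(z)-\tfrac\mu2\|z\|^2,$$
with maximizer $z(w)$. Then $g-\mu/2\le g_\mu\le g$. By [8, Theorem 1], $g_\mu$ is convex and its gradient $A^\top z(w)$ is $(\sigma^2/\mu)$-Lipschitz. Computing this gradient takes one product with $A$ and one with $A^\top$.

Since $z(0)=0$, the losses $\hat f_t+g_\mu$ satisfy (1). They satisfy (4) with $\xi=0$ and $M=L+\sigma^2/\mu$. The definition of $\tau$ makes each of these two summands at most $q^2\tau^{5/2}\sqrt V$. Running APT on $\hat f_t+g_\mu$ thus gives regret at most $85\sqrt V\tau^{3/2}+\mu T/2\le86\sqrt V\tau^{3/2}$ on the original losses. ∎

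**Remark.** Without the normalization of $\phi$, we still have $\|\nabla g_\mu(0)\|\le\sigma$. The upper bound then holds with $V$ replaced by $2V+2\sigma^2$.

We turn to Theorem 3. Let $x_t,v_t,c_t$ be the values at the end of round $t$, with $x_0=v_0=c_0=c_{-1}=0$. Set $f_0(w)=f_1(w)-\langle\nabla f_1(0),w\rangle$. For $t\ge0$ define
$$F_t(w)=f_t(w)+\tfrac\lambda2\|w-c_{t-1}\|^2,\qquad p_t=\arg\min_{\mathcal W}F_t,\qquad h_t=F_t-F_t(p_t).$$
Then $p_0=0$, and strong convexity gives
$$h_t(w)\ge\tfrac\lambda2\|w-p_t\|^2\qquad\text{for }w\in\mathcal W.\tag{6}$$
For $t\ge1$ let
$$\delta_t=\max_{\mathcal W}\|\nabla f_t-\nabla f_{t-1}\|,\qquad e_t=\frac{\delta_t+\lambda\|c_{t-1}-c_{t-2}\|}{\sqrt{2\lambda}}.$$
Condition (1) says that $\sum_t\delta_t^2\le V$. We will also use the inequality
$$(a+b)^2\le\frac{a^2}\alpha+\frac{b^2}{1-\alpha}\qquad\text{for }0<\alpha<1.\tag{7}$$

The first lemma describes the progress made within a round.

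**Lemma 4.** *For all $t\ge1$ and $u\in\mathcal W$,*
$$h_t(x_t)+\tfrac\lambda2\|v_t-u\|^2\le(1-\Gamma)\Big[h_t(x_{t-1})+\tfrac\lambda2\|v_{t-1}-u\|^2\Big]+\Gamma h_t(u)+\frac{\Gamma\xi}\gamma.$$

The second bounds what is lost between rounds. Its bounds do not involve $M$.

**Lemma 5.** *For all $t\ge1$ and $x\in\mathcal W$,*
$$\sqrt{\lambda/2}\,\|p_t-p_{t-1}\|\le e_t,\qquad\sqrt{h_t(x)}\le\sqrt{h_{t-1}(x)}+e_t.$$

The third shows that the played points track the proximal points in value.

**Lemma 6.** $\displaystyle\sum_{t=1}^Th_t(w_t)\le\frac{40}{\Gamma^2}\sum_{t=1}^Te_t^2+\frac{16T\xi}\gamma.$

**Proof of Theorem 3.** Fix $u\in\mathcal W$. By the definition of $h_t$,
$$f_t(w_t)-f_t(u)\le h_t(w_t)-h_t(u)+\tfrac\lambda2\|u-c_{t-1}\|^2.\tag{8}$$
Lemma 5 and (7) with $\alpha=1-\Gamma$ give
$$(1-\Gamma)h_t(x_{t-1})\le h_{t-1}(x_{t-1})+e_t^2/\Gamma.$$
Insert this in Lemma 4, sum over $t$, and divide by $\Gamma$. Using $h_0(x_0)=0$, $h_T\ge0$ and $\|v_0-u\|\le1$, we obtain
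$$-\sum_th_t(u)\le\frac1{\Gamma^2}\sum_te_t^2+\frac\lambda{2\Gamma}-\frac\lambda2\sum_t\|u-v_t\|^2+\frac{T\xi}\gamma.\tag{9}$$
Since $c_t=(1-\kappa)c_{t-1}+\kappa v_t$, we have the identity
$$\|u-c_{t-1}\|^2-\|u-v_t\|^2=\frac{\|u-c_{t-1}\|^2-\|u-c_t\|^2}\kappa-(1-\kappa)\|v_t-c_{t-1}\|^2.\tag{10}$$
Let $S=\sum_t\|v_t-c_{t-1}\|^2$. Summing (8) and applying Lemma 6, (9) and (10) yields
$$\mathrm{Regret}_T\le\frac{41}{\Gamma^2}\sum_te_t^2+\frac\lambda{2\Gamma}+\frac\lambda{2\kappa}+\frac{17T\xi}\gamma-\frac{\lambda(1-\kappa)}2S.$$
The update of the center gives $\sum_te_t^2\le V/\lambda+\lambda\kappa^2S$. With $\kappa=\Gamma/10\le1/20$, the total coefficient of $\lambda S$ is at most $0.41-0.475<0$. Dropping that term proves the theorem. ∎

## 5 Analysis of Lower Bounds

Suppose first that $\tau<5$. Let $f_1(w)=\pm\sqrt{V/2}\,\langle b,w\rangle$, where $b$ is a unit vector and the sign is random, and let all later losses vanish. Condition (1) holds, and the expected regret is $\sqrt{V/2}\ge\sqrt V\tau^{3/2}/256$. From now on we assume $\tau\ge5$.

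The hard losses consist of a fixed penalty and a linear reward that slowly rises and falls. To collect the reward without paying the penalty, the learner must move along many hidden directions at once. It discovers these directions one at a time, and the reward is gone before it can use the last one.

### 5.1 The Hard Instances

Set
$$B=\lfloor\tau/5\rfloor,\quad K=\Big\lfloor\frac T{2B}\Big\rfloor,\quad N=2qB,\quad r=\frac1{\sqrt{2K}},\quad a=r\sqrt{VB},\quad\Delta=\frac r{6N^{3/2}}.$$
Then $B\ge\tau/10$, $K\ge1$ and $r^2\le2B/T$.

For an integer $m$ fixed in Lemma 9, identify $\mathbb R^d$ with the $m\times(N+1)$ arrays $x=(x_{k,i})$, where $1\le k\le m$ and $0\le i\le N$. Let $\mathcal W$ be the unit ball.

Divide the first $2BK$ rounds into $K$ phases of length $2B$. If $t$ is the $j$th round of phase $k$, let
$$f_t(w)=H(x)-a_t\,x_{k,0},\qquad x=O^\top w,\qquad a_t=\frac aB\min\{j,\,2B-j\}.\tag{11}$$
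In any remaining rounds, $a_t=0$ and $f_t(w)=H(O^\top w)$. Here $O$ is a Haar-distributed orthogonal matrix, and $H$ is one of two penalties.

*The Hölder smooth penalty.* For $k\le K$ and $1\le i\le N$, let
$$\ell_{k,i}(x)=x_{k,0}/\sqrt N-x_{k,i}-2i\Delta.$$
With $P=\{\pi\in\mathbb R_+^{KN}:\sum\pi_{k,i}\le1\}$, define
$$H_1(x)=a\sqrt N\,\max_{\pi\in P}\Big\{\sum_{k,i}\pi_{k,i}\,\ell_{k,i}(x)-\frac\Delta2\|\pi\|^2\Big\}.$$

*The composite penalty.* Let $D$ map $x$ to the $m\times N$ array with entries
$$(Dx)_{k,1}=x_{k,0}/\sqrt N-x_{k,1},\qquad(Dx)_{k,i}=x_{k,i-1}-x_{k,i}\quad(2\le i\le N),$$
and define $H_2(x)=aN\|Dx\|$. Then (11) has the form (3), with $\hat f_t$ linear, $\mathcal Q$ the unit ball, $\phi=0$ and $A=aN\,UDO^\top$. Here $U$ is a second, independent Haar matrix.

In each round of a phase, the gradient of the linear term changes by a vector of norm $a/B$. Its variation is therefore $2BK(a/B)^2=V$. Since $\nabla H_1(0)=0$, condition (1) holds in both models. We also have
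$$r\sum_ta_t=rKaB=\tfrac12\sqrt V\,B^{3/2}.\tag{12}$$

The comparator is $Ox^*$, where $x^*_{k,0}=r$ and $x^*_{k,i}=r/\sqrt N$ for $k\le K$ and $i\ge1$, and the other rows vanish. Its squared norm is $2Kr^2=1$.

**Lemma 7.** *Both penalties are convex and nonnegative and vanish at $x^*$. For $k\le K$, both satisfy*
$$|x_{k,N}|\le\Delta/2\quad\Longrightarrow\quad H(x)\ge a\,(x_{k,0}-r/2).\tag{13}$$
*If $\tau^{3+2\nu}\le\Lambda^2/V$, then $H_1$ is $(L,\nu)$-Hölder smooth. If $\tau^4\le\sigma^2T/(q^2V)$, then $\|A\|\le\sigma$.*

### 5.2 What the Learner Can Discover

The interaction uses $O$ through two operations. *Pulling back* a vector $w$ returns $x=O^\top w$. *Pushing forward* a vector $y$ returns $Oy$. We call $x$ and $y$ the *model vectors* of these operations, and we use the same terms for $U$.

**Lemma 8.** *Suppose a procedure performs fewer than $n$ operations with an $n\times n$ Haar matrix, each chosen as a function of the earlier outputs, and that at most $J$ of them are pull-backs. The matrix can be coupled with $J$ independent standard Gaussian vectors so that, almost surely, each pulled-back vector lies in the span of these Gaussian vectors and the earlier model vectors. For two independent Haar matrices used by one procedure, this holds for both at once, with independent Gaussian families.*

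We will use at most $3qT$ pull-backs in total. View the Gaussian vectors as arrays with $m$ rows, and let $Z\subseteq\mathbb R^m$ be the span of all their columns. Then $\dim Z\le n_0:=3qT(N+1)$. Call an array *generic* if all its columns lie in $Z$.

**Lemma 9.** *Let $m=\lceil128Kn_0/(r\Delta^2)\rceil$. There is an event $\mathcal E$ of probability at least $1-r/8$ on which the following holds. If $x=x'+x''$ has norm at most $1$, with $x'$ supported on the first $K$ rows and $x''$ generic, then $|x''_{k,i}|\le\Delta/2$ for all $k\le K$ and all $i$.*

This $m$ is polynomial in $qT$. It also exceeds $4qT$, which bounds the number of operations performed with each matrix below.

**Proof of the lower bounds in Theorems 1 and 2.** For Theorem 1 we use $H_1$. For Theorem 2, if $\tau^4>\sigma^2T/(q^2V)$, then $\tau$ equals the value in Theorem 1 with $\nu=1$, and we apply that theorem with $A=0$. Otherwise we use $H_2$. By Lemma 7 the instances are admissible.

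Fix the learner's random seed. Let $\mathcal S_{k,j}$ be the space of arrays that are the sum of a generic array and an array supported on
$$I_{k,j}=\{(k',i):k'<k\}\cup\{(k,i):i\le j\}.$$
We use this notation for both array shapes. Note that $\mathcal S_{k,N}\subseteq\mathcal S_{k+1,0}$. We claim that, on $\mathcal E$,
$$|(O^\top w_t)_{k,N}|\le\Delta/2\qquad\text{for every round }t\text{ of phase }k.\tag{14}$$

*The Hölder smooth penalty.* A query is answered by pulling it back, computing the value and gradient in the coordinates $x$, and pushing the gradient forward. We show by induction that, after $j$ queries in phase $k$, all model vectors lie in $\mathcal S_{k,j}$.

Suppose this holds for some $j<N$, and let $x$ be the pull-back of the next query. Lemma 8 gives $x\in\mathcal S_{k,j}$. By Lemma 9, $|x_{k',i}|\le\Delta/2$ whenever $k'\le K$ and $(k',i)\notin I_{k,j}$. In particular $|x_{k,N}|\le\Delta/2$, and
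$$\ell_{k',i}(x)<0\quad\text{for }k'>k,\qquad\ell_{k,i}(x)\le\ell_{k,j+1}(x)-\Delta\quad\text{for }i>j+1.$$

The maximizer in $H_1$ has the form $\pi=[\ell(x)-\theta]_+/\Delta$ for a multiplier $\theta\ge0$. Since $\pi_{k,j+1}\le1$, we have $\theta\ge\ell_{k,j+1}(x)-\Delta$. Hence $\pi$ vanishes on both groups of indices displayed above, and $\nabla H_1(x)$ is supported on $I_{k,j+1}$.

The gradients of the linear terms of $f_1,\dots,f_t$ are supported on $I_{k,0}$. This completes the induction. Every play is a query, so (14) follows.

*The composite penalty.* At the start of phase $k$, push forward the unit array at position $(k,0)$ and give the result to the learner. Queries to the linear parts then carry no further information.

A product with $A$ consists of a pull-back by $O$, an application of $aND$, and a push-forward by $U$. A product with $A^\top$ is the reverse, with $D^\top$ in place of $D$. We also pull back every play.

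The maps $D$ and $D^\top$ take linear combinations of columns, so they preserve generic arrays. Consequently $D$ maps $\mathcal S_{k,j}$ into $\mathcal S_{k,j+1}$, and $D^\top$ maps $\mathcal S_{k,j}$ into $\mathcal S_{k,j}$. By Lemma 8 and induction, all model vectors lie in $\mathcal S_{k,j}$ after $j$ products with $A$ in phase $k$. Every play occurs with $j\le q(2B-1)<N$, so Lemma 9 gives (14).

*The regret.* Recall that $0\le a_t\le a$ and $H\ge0$. On $\mathcal E$, inequalities (13) and (14) therefore imply $f_t(w_t)\ge-a_tr/2$ in every round. Outside $\mathcal E$ we still have $f_t(w_t)\ge-a_t$. The comparator's loss is $-a_tr$. By (12),
$$\mathbb E\,\mathrm{Regret}_T\ge\Big[\Big(1-\frac r8\Big)\frac r2-\frac r8\Big]\sum_ta_t\ \ge\ \frac r4\sum_ta_t=\frac{\sqrt V\,B^{3/2}}8\ \ge\ \frac{\sqrt V\,\tau^{3/2}}{256}.$$
This holds for every seed. Averaging over the seed shows that some fixed choice of the rotations forces the same expected regret. ∎

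**Remark.** Condition (1) charges the first gradient only at the origin. For long horizons, the lower bound of Theorem 1 persists, up to constants, if we charge $\max_{\mathcal W}\|\nabla f_1\|^2$ instead. Prepend $2qB^2$ rounds in which the coefficient of $H_1$ rises linearly from $0$ to $1$, and enlarge $m$ accordingly. Since $\|\nabla H_1\|^2\le2a^2N\le2qB^2V$, these rounds add at most $V$ to the variation. Their regret against $Ox^*$ is nonnegative, and on $\mathcal E$ they return only zero gradients.

## 6 Proofs of the Lemmas

### 6.1 Proof of Lemma 4

Consider one inner step from $(x,v)$ to $(x',v')$, with query point $y$. Define
$$G(w)=f_t(y)+\langle\nabla f_t(y),w-y\rangle+\tfrac\lambda2\|w-c_{t-1}\|^2,\qquad\psi(w)=\gamma G(w)+\tfrac{(1-\gamma)\lambda}2\|w-v\|^2.$$
The function $G$ is convex and $G\le F_t$. The function $\psi$ is $\lambda$-strongly convex, and $v'$ minimizes it over $\mathcal W$. Hence
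$$\psi(v')+\tfrac\lambda2\|v'-u\|^2\le\psi(u).$$

We have $x'-y=\gamma(v'-v)$. Also $M\gamma^2\le\lambda/2\le(1-\gamma)\lambda$, because $\gamma\le\Gamma\le1/2$. By (4) and the convexity of $G$,
$$F_t(x')\le G(x')+\tfrac{(1-\gamma)\lambda}2\|v'-v\|^2+\xi\le(1-\gamma)F_t(x)+\psi(v')+\xi.$$
Combining the last two displays and subtracting $F_t(p_t)$ gives
$$h_t(x')+\tfrac\lambda2\|v'-u\|^2\le(1-\gamma)\big[h_t(x)+\tfrac\lambda2\|v-u\|^2\big]+\gamma\big[h_t(u)+\xi/\gamma\big].$$
Iterate this $q$ times and use $(1-\gamma)^q=1-\Gamma$. ∎

### 6.2 Proof of Lemma 5

The function $R=F_t-F_{t-1}$ is $\varepsilon$-Lipschitz on $\mathcal W$, where $\varepsilon=\sqrt{2\lambda}\,e_t$. Put $s=\|p_t-p_{t-1}\|$. By (6),
$$\lambda s^2\le h_t(p_{t-1})+h_{t-1}(p_t)=R(p_{t-1})-R(p_t)\le\varepsilon s,$$
which gives the first claim. Using (6) twice more,
$$\begin{aligned}
h_t(x)&=h_{t-1}(x)-h_{t-1}(p_t)+R(x)-R(p_t)\\
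&\le h_{t-1}(x)+\varepsilon\|x-p_{t-1}\|+\varepsilon s-\tfrac\lambda2s^2\\
&\le h_{t-1}(x)+2e_t\sqrt{h_{t-1}(x)}+e_t^2.
\end{aligned}$$
This is the second claim. ∎

### 6.3 Proof of Lemma 6

Define the tracking errors before and after round $t$ by
$$E_t=h_t(x_{t-1})+\tfrac\lambda2\|v_{t-1}-p_t\|^2,\qquad\bar E_t=h_t(x_t)+\tfrac\lambda2\|v_t-p_t\|^2,$$
so that $\bar E_0=0$. Let $\alpha=\sqrt{1-\Gamma}$. Lemma 4 with $u=p_t$, and Lemma 5 with (7), give respectively
$$\bar E_t\le\alpha^2E_t+\frac{\Gamma\xi}\gamma,\qquad E_t\le\frac{\bar E_{t-1}}\alpha+\frac{2e_t^2}{1-\alpha}.$$
Combine these and sum over $t$. Since $1-\alpha\ge\Gamma/2$ and $1/\alpha\le\sqrt2$,
$$\sum_tE_t\le\frac8{\Gamma^2}\sum_te_t^2+\frac{3T\xi}\gamma.\tag{15}$$

It remains to compare $h_t(w_t)$ with $E_t$. Write $x=x_{t-1}$ and $v=v_{t-1}$, so that $w_t=x+\gamma(v-x)$. Consider the reflected point $w'=x-\gamma(v-x)$. For $t=1$ it equals $0$. For $t>1$ we have $x=(1-\gamma)x^\circ+\gamma v$, where $x^\circ$ is the preceding value of the variable $x$, and then $w'=\gamma x+(1-\gamma)x^\circ$. In both cases $w'\in\mathcal W$, so $h_t(w')\ge0$.

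The function $h_t$ is $(M+\lambda,\xi)$-approximately smooth. Expand it around $x$ at $w_t$ and at $w'$, and add the two inequalities. The linear terms cancel, leaving
$$h_t(w_t)\le2h_t(x)+(M+\lambda)\gamma^2\|v-x\|^2+2\xi.$$
Here $(M+\lambda)\gamma^2\le3\lambda/4$, and (6) gives $\|v-x\|^2\le4E_t/\lambda$. Thus $h_t(w_t)\le5E_t+\xi/\gamma$, and the lemma follows from (15). ∎

### 6.4 Proof of Lemma 7

Convexity and nonnegativity are immediate from the definitions. Both penalties vanish at $x^*$, because $\ell_{k,i}(x^*)=-2i\Delta<0$ and $Dx^*=0$.

Suppose $|x_{k,N}|\le\Delta/2$. Taking $\pi$ to be the unit vector at $(k,N)$ gives
$$H_1(x)\ge a\big(x_{k,0}-\sqrt N(2N+1)\Delta\big)\ge a(x_{k,0}-r/2).$$
By Cauchy–Schwarz and telescoping,
$$H_2(x)\ge a\sqrt N\sum_{i=1}^N(Dx)_{k,i}=a\big(x_{k,0}-\sqrt N\,x_{k,N}\big)\ge a(x_{k,0}-r/2).$$

For the smoothness of $H_1$, let $C$ be the matrix whose rows are the gradients of the $\ell_{k,i}$. Then $CC^\top$ is block diagonal with blocks $I+\mathbf 1\mathbf 1^\top/N$, so $\|C\|=\sqrt2$. We have
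$$\nabla H_1(x)=a\sqrt N\,C^\top\,\Pi_P\big(\ell(x)/\Delta\big).$$
Projection is nonexpansive and $P$ has diameter at most $\sqrt2$. Therefore
$$\|\nabla H_1(x)-\nabla H_1(x')\|\le2a\sqrt N\min\Big\{1,\frac{\|x-x'\|}\Delta\Big\}\le2a\sqrt N\,\Delta^{-\nu}\|x-x'\|^\nu.$$
Using $N=2qB$, $r^2\le2B/T$ and $B\le\tau/5$, the Hölder constant is at most
$$2\cdot6^\nu\sqrt{VB}\,N^{\frac{1+3\nu}2}r^{1-\nu}\ \le\ 4\cdot12^\nu\,\sqrt V\,B^{\frac32+\nu}\,\frac L\Lambda\ \le\ \frac{4\cdot12^\nu}{5^{3/2+\nu}}\,L\ \le\ L.$$

Finally, $D$ is the difference of two maps of norm at most $1$. Hence
$$\|A\|\le2aN\le4\sqrt2\,qB^2\sqrt{V/T}\le q\tau^2\sqrt{V/T}\le\sigma.\qquad∎$$

### 6.5 Proof of Lemma 8

We sample the matrix $O$ gradually. Let $Y$ be the span of the model vectors so far. The history determines the restriction of $O$ to $Y$. By invariance of Haar measure and induction on the operations, the conditional law of $O$ is uniform among the orthogonal matrices with this restriction.

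To pull back $w$, write $w=w'+w''$ with $w'\in OY$ and $w''\perp OY$. The vector $O^\top w'\in Y$ is already determined. The vector $O^\top w''$ is conditionally uniform on the sphere of radius $\|w''\|$ in $Y^\perp$. We generate it by projecting the next Gaussian vector $\zeta$ onto $Y^\perp$ and rescaling. Then $O^\top w\in Y+\mathbb R\zeta$, as required.

A push-forward is generated in the same way, using auxiliary randomness independent of the Gaussian vectors. At the end we draw the rest of $O$ from its conditional law.

With two matrices, each operation involves only one of them. They therefore remain conditionally independent given the history, and the construction applies to each. ∎

### 6.6 Proof of Lemma 9

Let $P_K$ be the projection of $\mathbb R^m$ onto its first $K$ coordinates, let $P_Z$ be the projection onto $Z$, and put $\omega=\|P_KP_Z\|$. The law of $Z$ is rotation invariant, so
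$$\mathbb E\,\omega^2\le\mathbb E\operatorname{tr}(P_KP_Z)\le Kn_0/m.$$
By Markov's inequality, the event $\mathcal E=\{\omega\le\Delta/4\}$ fails with probability at most $16Kn_0/(m\Delta^2)\le r/8$.

On $\mathcal E$, the first $K$ rows of $x''$ have total norm at most $\omega\|x''\|$. Its other rows agree with those of $x$, so $(1-\omega^2)\|x''\|^2\le1$. Every entry in the first $K$ rows of $x''$ therefore has absolute value at most $\omega/\sqrt{1-\omega^2}\le2\omega\le\Delta/2$. ∎

## 7 Summary

We have determined the minimax regret of first-order learners under a gradual variation budget, for smooth, Hölder smooth and composite losses. Acceleration reduces the smoothness term from $L$ to $L^{3/5}V^{1/5}$, even when the only feedback is the gradient at the point played, and no further reduction is possible. A bound independent of the horizon fails for every Hölder exponent below one. It also fails for a fixed max structure accessed through matrix-vector products.

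Two limitations remain. First, APT is tuned with a known bound on the uniform variation (1) and with the smoothness parameters. The bounds of [1] need only the variation along the trajectory, and the method of [4] adapts to all parameters. We do not know whether the minimax rate can be attained adaptively with one query per round. Second, our lower bounds require the dimension to grow with $qT$, so they do not determine the rate in fixed dimension.

## 8 Bibliographic Notes

**Variation bounds.** Hazan and Kale [21] bounded the regret for linear losses by their total variation. Gradual variation bounds were introduced in [2, 3] and are presented in [1]. The closest later result is the Hölder smooth bound of [4, Theorem 1], which also charges the gradient of the first loss at the initial point. Other extensions cover generalized smoothness [5], dynamic regret and unknown curvature [6], and unbounded domains [7]. To our knowledge, no earlier first-order bound improves the linear dependence on $L$ under (1). In [4], variation bounds are used to obtain offline acceleration. Here acceleration is used to improve the variation bound.

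**Tracking and proximal methods.** Madden, Becker and Dall'Anese [11] use a restarted accelerated method to track the minimizers of strongly convex losses. Kamijima, Marumo and Takeda [12] bound the per-round optimality gap without strong convexity. Both works study tracking, whereas our criterion is static regret.

The inner step of APT is Nesterov's method in a one-projection form; see [13]. The negative movement term is familiar from implicit online learning [14, 15]. A slowly moving proximal center was used by Zhang and Luo [16] in nonconvex optimization. Condition (4) comes from Devolder, Glineur and Nesterov [17], and the smoothing of $g$ from Nesterov [8].

**Lower bounds.** The penalty $H_1$ adapts the smoothed maxima of [9, 10], and $H_2$ adapts the chain matrices used for bilinear problems, as in [20]. Random rotations are a standard tool against randomized methods [18]. Lemma 8 is a standard conditioning argument, related to the reduction from adaptive matrix-vector queries to block Krylov methods in [19]. The new ingredient is the slowly varying reward (11), repeated over many phases against one fixed penalty, which turns an offline query lower bound into regret at a small cost in variation.
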